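\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\J}{\mathbf J}
\newcommand{\F}{\mathbf F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mix}{\operatorname{Mix}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Distributed Functional Optimization in $o(1/\varepsilon)$ Communication Rounds over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a sum of Lipschitz convex functionals held by the agents of a time-varying network. Yu, Shi, Yuan and Ho proved the rate $\cO(1/\sqrt T)$ with $T$ subgradients per agent and $T$ communication rounds. Under their hypotheses, we obtain $o(1/\sqrt T)$ on every fixed problem with only $\cO(\sqrt T)$ rounds. Accuracy $\varepsilon$ therefore costs $o(1/\varepsilon)$ rounds, whereas the best known guarantee, which is optimal in the worst case, is $\cO(1/\varepsilon)$. The gain is governed by the regularization bias of the problem, which the agents need not know, and it is polynomial under source conditions. With messages of logarithmically many vectors, our bound is optimal up to an absolute constant on classes with a prescribed bias, and the errors after $N$ rounds satisfy $\sum_NN\varepsilon_N^2<\infty$. Conversely, every nonincreasing sequence with this property can be forced on every deterministic method. We also obtain a little-$o$ rate in Banach spaces without separate convexity of the Bregman divergence.
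\end{abstract}

\section{Introduction}
The distributed subgradient method of Nedi\'c and Ozdaglar \cite{no} lets a group of agents minimize a sum of private convex functions while their links change over time. Many learning problems have this form, except that the unknown is a function or a measure. This leads to the distributed functional optimization (DFO) problem $\min_{f\in\cW}\sum_{i=1}^m\J_i(f)$, where $\cW$ is a closed convex subset of a Banach space. The main convex result of Yu, Shi, Yuan and Ho \cite[Theorem 1]{ysyh} states that distributed functional mirror descent has ergodic error $\cO(1/\sqrt T)$, even if $\cW$ is unbounded. It requires Lipschitz functionals and a strongly convex mirror map with a separately convex Bregman divergence.

Accuracy $\varepsilon$ then costs $\cO(\varepsilon^{-2})$ subgradients per agent and as many communication rounds. In Euclidean spaces $\cO(\varepsilon^{-1})$ rounds suffice. This was shown for fixed networks in \cite{llz,sbblm}, and for time-varying networks by Kovalev, Borodich, Gasnikov and Feoktistov \cite{kbgf}, whose result is the closest to ours. Both orders are matched by lower bounds \cite{as,sbblm,kbgf}. However, those lower bounds use a different problem for each $\varepsilon$. They do not determine how fast the error can decay on one fixed infinite-dimensional problem.

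In this work we answer that question for the number of communication rounds. Our method is to regularize more strongly than worst-case analysis suggests. The bias $a(\lambda)$ of Tikhonov regularization is usually estimated by $\cO(\lambda)$. In fact it is $o(\lambda)$ on every problem, and approximate minimizers inherit this gain. The agents solve several regularized problems and keep the best answer.

Little-$o$ rates are known for several centralized methods, including Polyak's stepsize with a known optimal value \cite{polyak} and accelerated forward-backward splitting \cite{ap}. Hinder and Jiang \cite{hj} obtain $o(T^{-1/2})$ for stochastic convex problems through an error bound valid in finite dimension. The $o(1/N)$ estimates for splitting methods in \cite{dy} concern squared residuals and give $o(N^{-1/2})$ for the objective. Faster rates are also known under growth conditions \cite{rg,jtz}, which we do not assume, and for linear equations under source conditions \cite{nem}. Regularization theory has the related principle that every solution satisfies some source condition \cite{flem}. We are not aware of an earlier $o(1/\varepsilon)$ communication bound for general Lipschitz convex objectives.

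Our contributions are the following.
\begin{itemize}
\item For every problem covered by \cite[Theorem 1]{ysyh}, one method reaches accuracy $\varepsilon$ with $o(\varepsilon^{-1})$ rounds and $o(\varepsilon^{-2})$ subgradients per agent, sending one vector per message (Theorem \ref{thm:H}(a)). It uses a bound $\tau$ on the mixing time of the network and no constants of the objective.
\item With $\cO(\log N)$ vectors per message, the error after $N$ rounds is of order at most
\[
\inf_{0<\lambda\le1}\Big\{a(\lambda)+\frac{G^2\tau^2}{\lambda N^2}\Big\}
\]
for large $N$, where $G$ is the Lipschitz constant. It also satisfies $\sum_NN\varepsilon_N^2<\infty$ (Theorem \ref{thm:H}(b)). Both statements are sharp, even against methods with messages of unlimited size (Theorem \ref{thm:L}).
\item In Banach spaces with a $q$-uniformly convex mirror map, the error after $T$ iterations is $o(T^{-1/q})$ (Theorem \ref{thm:B}). This needs neither separate convexity, reflexivity, differentiability, nor any knowledge of the network.
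\end{itemize}
The gain depends on the problem, as it must in view of the worst-case lower bounds. Our algorithms differ from that of \cite{ysyh}, and they use $\cO(\log(1/\varepsilon))$ functional values per agent in addition to subgradients.

\noindent\textbf{Notation:} $\cB$ is a real Banach space with dual $\cB^*$. Both norms are written $\|\cdot\|$, and $\ip fg$ is the pairing of $f\in\cB$ with $g\in\cB^*$. For $x=(x_1,\dots,x_m)$ we put $\bar x=\frac1m\sum_ix_i$, and matrices act by $(Px)_i=\sum_j[P]_{ij}x_j$. Logarithms have base $2$, and $S_t=t(t+1)/2$.

\section{Problem setting}
We consider
\begin{equation}
\min_{f\in\cW}\J(f):=\sum_{i=1}^m\J_i(f),
\end{equation}
where $\cW\subseteq\cB$ is closed and convex, possibly unbounded, and only agent $i$ has access to $\J_i$. We suppose that a minimizer $f^*\in\cW$ exists, and we measure the error by
\[
\F(f)=\tfrac1m\big[\J(f)-\J(f^*)\big].
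\]
In round $t$, agent $i$ hears from agent $j$ if $[P_t]_{ij}>0$. The network model is that of \cite{ysyh}.

\begin{ass}\label{a:net}
Each $P_t$ is doubly stochastic, and its diagonal entries and positive entries are at least $\zeta\in(0,1)$. For some $B\ge1$ and every $k\ge0$, the links of rounds $kB+1,\dots,(k+1)B$ together form a strongly connected graph.
\end{ass}

\begin{lem}[\cite{rnv}; see also {\cite[Lemma 2]{ysyh}}]\label{l:mix}
Under Assumption \ref{a:net}, $Q(t,s)=P_t\cdots P_s$ satisfies $|[Q(t,s)]_{ij}-\frac1m|\le\omega\gamma^{t-s}$ for $t\ge s$, where $\omega=(1-\frac{\zeta}{4m^2})^{-2}$ and $\gamma=(1-\frac{\zeta}{4m^2})^{1/B}$.
\end{lem}

Consequently the constant
\[
\Gamma=1+\sup_{i,t}\sum_{s=1}^t\sum_{j=1}^m\Big|[Q(t,s)]_{ij}-\frac1m\Big|
\]
is finite. It equals $1$ when $m=1$. There is also an integer $\tau$, which we call a mixing time, such that in the spectral norm
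\begin{equation}\label{tau}
\big\|Q(t+\tau-1,t)-\tfrac1m\mathbf 1\mathbf 1^\top\big\|_2\le\tfrac15\quad\text{for all }t.
\end{equation}
We write $\Mix_s(x)$ for the result of applying $x\mapsto P_tx$ during the next $s$ rounds.

\begin{ass}\label{a:lip}
Each $\J_i$ is convex on $\cW$. An oracle call at $f\in\cW$ returns $\J_i(f)$ and an element $\partial_f\J_i\in\cB^*$ of norm at most $G$ such that $\J_i(h)\ge\J_i(f)+\ip{h-f}{\partial_f\J_i}$ for all $h\in\cW$.
\end{ass}

In particular, $\J_i$ is $G$-Lipschitz on $\cW$. The agents share a mirror map $\Psi$. We translate its minimizer over $\cW$ to the origin and subtract its minimum value.

\begin{ass}\label{a:psi}
We have $0\in\cW$. The map $\Psi:\cW\to[0,\infty]$ is lower semicontinuous, $\Psi(0)=0$, and $D:=\Psi(f^*)<\infty$. For some $q\ge2$ and $\sigma>0$, and all $f,h\in\cW$ and $s\in(0,1)$,
\[
\Psi((1-s)f+sh)\le(1-s)\Psi(f)+s\Psi(h)-\sigma s(1-s)\|f-h\|^q.
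\]
\end{ass}

Strongly convex mirror maps correspond to $q=2$. We put $p=1/(q-1)\le1$. Taking $f=0$ and $s\to0$ gives $\Psi(h)\ge\sigma\|h\|^q$. Hence, if $\phi$ is convex and Lipschitz on $\cW$ and $\nu>0$, then $\phi+\nu\Psi$ is bounded below. Its minimizing sequences are Cauchy, so it has a unique minimizer $x$. Letting $s\to0$ once more gives
\begin{equation}\label{growth}
(\phi+\nu\Psi)(h)\ge(\phi+\nu\Psi)(x)+\sigma\nu\|h-x\|^q,\qquad h\in\cW.
\end{equation}

We do not assume separate convexity. That condition is known to be restrictive \cite{bb,qzmz}. In the form of \cite[Assumption 3]{ysyh}, it forces the space to be Hilbertian.

\begin{pro}\label{p:rigid}
Let $\Psi:\cB\to\mathbb R$ be strongly convex, with G\^ateaux derivative $\partial_g\Psi\in\cB^*$ at each $g$. Suppose that $g\mapsto\Psi(f)-\Psi(g)-\ip{f-g}{\partial_g\Psi}$ is convex on $\cB$ for every $f\in\cB$. Then $\cB$ has an equivalent Hilbert norm.
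\end{pro}
\begin{proof}
Take $f=\pm sh$, drop the constant $\Psi(f)$, divide by $s$ and let $s\to\infty$. Both maps $g\mapsto\mp\ip h{\partial_g\Psi}$ are then convex, so $Ag=\partial_g\Psi-\partial_0\Psi$ is linear. Integration along rays gives $\Psi(g)-\Psi(0)-\ip g{\partial_0\Psi}=\frac12\ip g{Ag}$. By strong convexity, this quadratic form is at least a positive multiple of $\|g\|^2$. The map $\Psi$ is finite, convex and lower semicontinuous on a Banach space, hence continuous. So the form is also at most a multiple of $\|g\|^2$.
\end{proof}

Thus the Hilbert space results of Section \ref{s:H} apply to every problem covered by \cite[Theorem 1]{ysyh}. We now introduce the quantity that governs our rates.

\begin{defi}
For $\lambda>0$, let $\F_\lambda=\F+\lambda\Psi$ and let $f_\lambda$ be its minimizer over $\cW$. The bias of the problem is $a(\lambda)=\F(f_\lambda)$. For $\kappa>0$, put $\Phi(\kappa)=\inf_{\lambda>0}\{a(\lambda)+\kappa/\lambda\}$.
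\end{defi}

\begin{lem}\label{l:bias}
Under Assumptions \ref{a:lip} and \ref{a:psi}, the following hold.
\begin{itemize}
\item[(i)] The bias is nondecreasing, $a(\lambda)\le\lambda D$, and $a(\lambda)=o(\lambda)$ as $\lambda\to0$.
\item[(ii)] $\Phi(\kappa)=o(\sqrt\kappa)$ as $\kappa\to0$, and $\int_0^\infty\Phi(\kappa)^2\kappa^{-2}d\kappa\le8D$.
\item[(iii)] If $x\in\cW$ and $\F_\lambda(x)\le\F_\lambda(f_\lambda)+e$, then $\F(x)\le a(2\lambda)+2e$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The function $s\mapsto\min_\cW(s\F+\Psi)$ is concave on $(0,\infty)$, takes values in $[0,D]$, and has the supergradient $a(1/s)$ at $s$. Therefore $a$ is nondecreasing and
\begin{equation}\label{inta}
\int_0^\infty a(\lambda)\lambda^{-2}d\lambda=\int_0^\infty a(1/s)\,ds\le D.
\end{equation}
By monotonicity, $a(\lambda)/\lambda\le\int_\lambda^\infty a(u)u^{-2}du\le D$ and $a(\lambda)/\lambda\le2\int_\lambda^{2\lambda}a(u)u^{-2}du\to0$.

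(ii) The choice $\lambda=A\sqrt\kappa$ gives $\limsup_{\kappa\to0}\Phi(\kappa)/\sqrt\kappa\le1/A$ for every $A>0$. Next, $\Phi(\kappa)>2u$ implies $a(\kappa/u)>u$, so
\[
\Phi(\kappa)^2\le\int_0^\infty8u\,\mathbf 1\{a(\kappa/u)>u\}\,du.
\]
Integrate against $\kappa^{-2}d\kappa$ and substitute $\kappa=\lambda u$. The right side becomes $8\int_0^\infty a(\lambda)\lambda^{-2}d\lambda$, and \eqref{inta} applies.

(iii) Since $\F=2\F_\lambda-\F_{2\lambda}$ wherever $\Psi$ is finite,
\[
\F(x)\le2\big[\F_\lambda(f_{2\lambda})+e\big]-\F_{2\lambda}(f_{2\lambda})=a(2\lambda)+2e.\qedhere
\]
\end{proof}

\section{Distributed regularization and selection over Banach spaces}
We first need a solver for regularized problems. Let $H$ be the sum of $\nu\Psi$ and a continuous affine functional, with $\nu>0$. The following distributed regularized dual averaging (DRDA) method is a weighted combination of \cite{daw} and \cite{xiao}. Rounds are numbered from the start of the call. Starting from $u_{i,1}=0$, for $t=1,\dots,K$,
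\[
\textbf{DRDA}\left\{\begin{aligned}
x_{i,t}&=\argmin_{f\in\cW}\big\{\ip f{u_{i,t}}+S_tH(f)\big\},\\
g_{i,t}&=\partial_{x_{i,t}}\J_i,\\
u_{i,t+1}&=\textstyle\sum_{j}[P_t]_{ij}(u_{j,t}+t\,g_{j,t}).
\end{aligned}\right.
\]
Agent $i$ returns $x_i=S_K^{-1}\sum_tt\,x_{i,t}$. The averaging takes place in $\cB^*$, which is why separate convexity is not needed. The run also defines an affine functional $L\le\J/m$ on $\cW$, namely
\[
L(f)=\frac1{mS_K}\sum_{i,t}t\big[\J_i(x_{i,t})+\ip{f-x_{i,t}}{g_{i,t}}\big].
\]

\begin{pro}\label{p:da}
Under Assumptions \ref{a:net}--\ref{a:psi},
\[
\frac1m\J(\bar x)+H(\bar x)\le\min_\cW(L+H)+8G\Big(\frac{\Gamma G}{\sigma\nu K}\Big)^p.
\]
If $H=\nu\Psi$, then also $\|x_i\|\le(G/(\sigma\nu))^p$.
\end{pro}
\begin{proof}
By double stochasticity, $\bar u_{t+1}=\sum_{s\le t}s\,\bar g_s$. Unrolling the recursion gives $\|u_{i,t}\|\le GS_t$ and $\|u_{i,t}-\bar u_{t+1}\|\le\Gamma Gt$. Let $y_t$ minimize $\ip\cdot{\bar u_{t+1}}+S_tH$ over $\cW$, with minimum $\mu_t$, and put $\mu_0=0$. Adding the inequalities \eqref{growth} at $x_{i,t}$ and at $y_t$ gives $2\sigma\nu S_t\|x_{i,t}-y_t\|^q\le\Gamma Gt\|x_{i,t}-y_t\|$, that is,
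\[
\|x_{i,t}-y_t\|\le\theta_t:=\Big(\frac{\Gamma G}{\sigma\nu(t+1)}\Big)^p.
\]
The optimality of $x_{i,t}$ now yields $H(x_{i,t})\le H(y_t)+G\theta_t$. Hence
\[
\mu_t-\mu_{t-1}\ge t\big[\ip{y_t}{\bar g_t}+H(y_t)\big]\ge\frac tm\sum_i\big[\ip{x_{i,t}}{g_{i,t}}+H(x_{i,t})\big]-2Gt\theta_t.
\]
Sum over $t$, divide by $S_K$ and add the constant term of $L$ to obtain
\[
\frac1{mS_K}\sum_{i,t}t\big[\J_i(x_{i,t})+H(x_{i,t})\big]\le\min_\cW(L+H)+\frac{2G}{S_K}\sum_tt\theta_t.
\]
Each $x_{i,t}$ is within $2\theta_t$ of $\bar x_t=\frac1m\sum_jx_{j,t}$, so $\J_i(\bar x_t)\le\J_i(x_{i,t})+2G\theta_t$. By convexity, the first claim holds with error $4GS_K^{-1}\sum_tt\theta_t$. This is at most $8G\theta_K$, because $t\theta_t$ is nondecreasing.

If $H=\nu\Psi$, comparing $x_{i,t}$ with $0$ gives $\sigma\nu\|x_{i,t}\|^q\le G\|x_{i,t}\|$. The second claim follows.
\end{proof}

The best regularization parameter depends on the unknown bias, so the agents try a geometric grid, as is done for restart parameters in \cite{rg}. Fix $n=2^k$ with $k\ge1$, and put $\lambda_j=2^j/n$ for $j=0,\dots,k$. Distributed functional regularization with selection (DFRS) is
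\[
\textbf{DFRS}\left\{\begin{aligned}
x^j&=\text{local outputs of a solver for }\J/m+\lambda_j\Psi,\text{ run with }K=K_j,\\
z^j&=\Mix_s(x^j),\\
c^j&=\Mix_s\big((\J_i(z_i^j)-\J_i(0))_{i=1}^m\big),\\
\widehat f_{i,n}&=z_i^{j(i)},\qquad j(i)\in\argmin_{0\le j\le k}c_i^j.
\end{aligned}\right.
\]
The second line brings the copies of each candidate close together, and the third estimates its objective value. The agents need not select the same index.

\begin{pro}\label{p:sel}
Suppose that $x_i^j\in\cW$, $\|x_i^j\|\le M$ and $\F_{\lambda_j}(\bar x^j)\le\F_{\lambda_j}(f_{\lambda_j})+e_j$. Suppose also that every product $Q$ of $s$ consecutive communication matrices satisfies $\sum_l|[Q]_{il}-\frac1m|\le\delta$ for all $i$. Then, for every agent $\ell$,
\[
\F(\widehat f_{\ell,n})\le\min_j\{a(2\lambda_j)+2e_j\}+5G\delta M.
\]
\end{pro}
\begin{proof}
We have $z_i^j\in\cW$, $\|z_i^j-\bar x^j\|\le\delta M$ and $|\J_i(z_i^j)-\J_i(0)|\le GM$. Thus $c_\ell^j$ is within $2G\delta M$ of $\F(\bar x^j)-\F(0)$, and $\F(\bar x^{j(\ell)})\le\min_j\F(\bar x^j)+4G\delta M$. Passing to $z_\ell^{j(\ell)}$ costs at most $G\delta M$. Now apply Lemma \ref{l:bias}(iii).
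\end{proof}

For each $\lambda\in[2/n,1]$ there is an index $j$ with
\begin{equation}\label{grid}
\lambda/4<\lambda_j\le\lambda/2,\qquad j+1\le\log(\lambda n).
\end{equation}
We give candidate $j$ a share of the budget proportional to $(j+1)^{-2}$. The cost of the search then depends on $\lambda n$ rather than on $n$, and this preserves the little-$o$ gain.

\begin{thm}\label{thm:B}
Under Assumptions \ref{a:net}--\ref{a:psi}, run DFRS with the solver DRDA, $K_j=\lceil n^q/(j+1)^2\rceil$ and $s=n$. This takes at most $5n^q$ rounds and $5n^q$ oracle calls per agent. For $n\ge n_0(m,B,\zeta)$ and every agent $\ell$,
\begin{equation}\label{mainB}
\F(\widehat f_{\ell,n})\le\inf_{2/n\le\lambda\le1}\Big\{a(\lambda)+65G\Big(\frac{\Gamma G\log^2(\lambda n)}{\sigma\lambda n^q}\Big)^p\Big\}=o(1/n).
\end{equation}
In particular, $T$ iterations give error $o(T^{-1/q})$, which is $o(1/\sqrt T)$ for a strongly convex mirror map.
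\end{thm}
\begin{proof}
The counts follow from $\sum_j(j+1)^{-2}\le2$ and $k+1\le n$. By Proposition \ref{p:da} and Lemma \ref{l:mix}, Proposition \ref{p:sel} applies with
\[
e_j=8G\Big(\frac{\Gamma G(j+1)^2}{\sigma\lambda_jn^q}\Big)^p,\qquad M=\Big(\frac{Gn}\sigma\Big)^p,\qquad\delta=m\omega\gamma^{n-1}.
\]
Choose $n_0$ so that $5\delta n^3\le1$ for $n\ge n_0$. Since $p(q+1)\le3$, we then have $5G\delta M\le G(G/(\sigma n^q))^p$. The inequality in \eqref{mainB} follows from \eqref{grid} and the monotonicity of $a$.

Now fix $A\ge2$ and take $\lambda=A/n$. Lemma \ref{l:bias}(i) gives $n\,a(A/n)\to0$, so the upper limit of $n$ times the infimum is at most $65G(\Gamma G\log^2A/(\sigma A))^p$. Let $A\to\infty$. For a budget $T$, use the largest $n=2^k$ with $5n^q\le T$.
\end{proof}

This method communicates at every oracle call. The next section shows that in Hilbert spaces most of these rounds can be omitted.

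\section{Communication-efficient optimization over Hilbert spaces}\label{s:H}
Let $\cB=\cH$ be a Hilbert space, $0\in\cW$ and $\Psi=\frac12\|\cdot\|^2$, so that $q=2$ and $\sigma=\frac12$. We need to minimize $\F_\lambda$ to accuracy $\cO(G^2/(\lambda K^2))$ with $\tau K$ rounds and $K^2$ oracle calls. For unconstrained problems in $\mathbb R^d$, this is \cite[Theorem 3]{kbgf}. We give a short construction that allows constraints and infinite dimension. It combines extrapolation \cite{cp}, communication sliding \cite{llz} and average tracking \cite{zm}.

Distributed regularized communication sliding (DRCS) starts from $x_0=X_0=U_0=Y_0=0\in\cH^m$ and the functionals $M_{i,0}=0$. For $t=1,\dots,K$,
\[
\textbf{DRCS}\left\{\begin{aligned}
U_t&=X_{t-1}+t\,x_{t-1},\\
Y_t&=\Mix_\tau(Y_{t-1}+U_t-U_{t-1}),\\
v_t&=\tfrac\lambda{36}(U_t-Y_t),\\
H_{i,t}&=\tfrac1tM_{i,t-1}+\ip\cdot{v_{i,t}}+\lambda\Psi,\\
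(x_{i,t},L_{i,t})&=\text{result of $K$ steps of DRDA run by agent $i$ alone on }\J_i+H_{i,t},\\
M_{i,t}&=t(L_{i,t}+H_{i,t}),\qquad X_t=X_{t-1}+t\,x_t.
\end{aligned}\right.
\]
The output is $w=X_K/S_K\in\cW^m$. Here $U_t$ predicts $X_t$, and $Y_t$ tracks the network average of $U_t$. The multiplier $v_t$ therefore penalizes the accumulated disagreement. Only the second line uses the network. Each $M_{i,t}$ equals $\lambda S_t\Psi$ plus an affine functional, of which only the slope has to be computed and stored.

On $\cH^m$ we use the inner product $(x,y)=\frac1m\sum_i\ip{x_i}{y_i}$ and its norm $|\cdot|$. Let $\Pi$ be the orthogonal projection $(\Pi x)_i=x_i-\bar x$. Put $d_t=t(x_t-x_{t-1})$ and $d_0=0$.

\begin{lem}\label{l:track}
We have $\bar v_t=0$ for all $t$, and
\[
\sum_{t=1}^Kt\,(x_t,v_t)+\frac\lambda{16}\sum_{t=1}^K|d_t|^2\ge\frac\lambda{72}|\Pi X_K|^2.
\]
\end{lem}
\begin{proof}
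Double stochasticity gives $\bar Y_t=\bar U_t$, hence $\bar v_t=0$. Put $r_t=t\,\Pi x_t=\Pi X_t-\Pi X_{t-1}$. Let $\mathsf R,\mathsf D,\mathsf Y$ be the Euclidean norms of the sequences $(|r_t|)$, $(|d_t|)$, $(|\Pi Y_t|)$ over $1\le t\le K$. Since $U_t=X_t-d_t$, condition \eqref{tau} gives
\[
|\Pi Y_t|\le\tfrac15\big(|\Pi Y_{t-1}|+|r_t|+|d_t|+|d_{t-1}|\big).
\]
Thus $\mathsf Y\le\frac15(\mathsf Y+\mathsf R+2\mathsf D)$, or $\mathsf Y\le\frac14\mathsf R+\frac12\mathsf D$. Also $\sum_t(r_t,\Pi X_t)=\frac12|\Pi X_K|^2+\frac12\mathsf R^2$. By Cauchy--Schwarz,
\begin{align*}
\frac{36}\lambda\sum_tt\,(x_t,v_t)&=\sum_t(r_t,\Pi X_t-\Pi d_t-\Pi Y_t)\\
&\ge\tfrac12|\Pi X_K|^2+\tfrac14\mathsf R^2-\tfrac32\mathsf R\mathsf D\ \ge\ \tfrac12|\Pi X_K|^2-\tfrac94\mathsf D^2.
\end{align*}
Multiply by $\lambda/36$.
\end{proof}

\begin{pro}\label{p:cs}
Under Assumptions \ref{a:net} and \ref{a:lip}, the output of DRCS satisfies
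\[
\F_\lambda(\bar w)\le\F_\lambda(f_\lambda)+\frac{166G^2}{\lambda K^2},\qquad\max_i\|w_i\|\le\frac{13\sqrt m\,G}\lambda.
\]
\end{pro}
\begin{proof}
Apply Proposition \ref{p:da} with one agent and $\nu=\lambda(t+1)/2$, and multiply by $t$. With $\mu_{i,t}=\min_\cW M_{i,t}$ and $\eta=32G^2/(\lambda K)$, this gives
\begin{equation}\label{step}
t\big[(\J_i+\lambda\Psi)(x_{i,t})+\ip{x_{i,t}}{v_{i,t}}\big]+M_{i,t-1}(x_{i,t})\le\mu_{i,t}+\eta.
\end{equation}
Since $L_{i,t}\le\J_i$, the left side is at least $M_{i,t}(x_{i,t})$. By \eqref{growth}, the minimizer $y_{i,t}$ of $M_{i,t}$ therefore satisfies $\frac12\lambda S_t\|x_{i,t}-y_{i,t}\|^2\le\eta$. For $t\ge2$ we have $S_{t-1}\ge t^2/4$, so
\begin{align*}
M_{i,t-1}(x_{i,t})-\mu_{i,t-1}&\ge\tfrac12\lambda S_{t-1}\|x_{i,t}-y_{i,t-1}\|^2\\
&\ge\tfrac14\lambda S_{t-1}\|x_{i,t}-x_{i,t-1}\|^2-\eta\ \ge\ \tfrac\lambda{16}\|d_{i,t}\|^2-\eta.
\end{align*}
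For $t=1$ we have $v_1=0$ and $H_{i,1}=\lambda\Psi$. Proposition \ref{p:da} gives $\|d_{i,1}\|\le2G/\lambda$, hence $\frac\lambda{16}\|d_{i,1}\|^2\le G^2/(4\lambda)$. Summing \eqref{step} over $t$, we get
\[
\sum_tt\big[(\J_i+\lambda\Psi)(x_{i,t})+\ip{x_{i,t}}{v_{i,t}}\big]+\frac\lambda{16}\sum_t\|d_{i,t}\|^2\le M_{i,K}(f_\lambda)+\frac{65G^2}\lambda.
\]
Put $V=\J(f_\lambda)/m+\lambda\Psi(f_\lambda)$. We have $M_{i,K}=\sum_tt[L_{i,t}+\ip\cdot{v_{i,t}}+\lambda\Psi]$ and $\bar v_t=0$, so $\frac1m\sum_iM_{i,K}(f_\lambda)\le S_KV$. Average over $i$, and use convexity and Lemma \ref{l:track}:
\begin{equation}\label{pd}
\frac{S_K}m\sum_i(\J_i+\lambda\Psi)(w_i)+\frac\lambda{72}|\Pi X_K|^2\le S_KV+\frac{65G^2}\lambda.
\end{equation}
Replacing every $w_i$ by $\bar w$ increases the first term by at most $G|\Pi X_K|$, because $\J_i$ is Lipschitz and $\Psi$ is convex. Since $Gu-\lambda u^2/72\le18G^2/\lambda$ for all $u$, we obtain $\F_\lambda(\bar w)-\F_\lambda(f_\lambda)\le83G^2/(\lambda S_K)$. This proves the first claim.

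For the second, insert $V\le\J(0)/m$ and $\J_i(w_i)\ge\J_i(0)-G\|w_i\|$ into \eqref{pd}. This gives $\frac\lambda2|w|^2-G|w|\le65G^2/\lambda$, so $|w|\le13G/\lambda$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:H}
Let $\cB$ be a Hilbert space and let Assumptions \ref{a:net} and \ref{a:lip} hold. Run DFRS with the solver DRCS and $s=\tau\lceil n/(k+1)\rceil$. There is an $n_0$, depending only on $m$, such that the following hold for $n\ge n_0$ and every agent $\ell$.

(a) Treat the candidates one after another, with $K_j=\lceil n/(j+1)^2\rceil$. This takes at most $7\tau n$ rounds, with one vector or scalar per message, and at most $4n^2$ oracle calls per agent. Moreover,
\begin{equation}\label{mainH}
\F(\widehat f_{\ell,n})\le\inf_{2/n\le\lambda\le1}\Big\{a(\lambda)+\frac{1400G^2\log^4(\lambda n)}{\lambda n^2}\Big\}=o(1/n).
\end{equation}

(b) Treat the candidates simultaneously, with $K_j=n$. This takes at most $7\tau n$ rounds, with $k+1$ vectors or scalars per message, and $\cO(n^2\log n)$ oracle calls per agent. Moreover,
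\begin{equation}\label{mainW}
\F(\widehat f_{\ell,n})\le\inf_{2/n\le\lambda\le1}\Big\{a(\lambda)+\frac{1400G^2}{\lambda n^2}\Big\}.
\end{equation}
Run this version for $n=2,4,8,\dots$ in succession, with initial output $0$. If $\varepsilon_N$ is the largest error among the agents' latest outputs after $N$ rounds, then
\[
\sum_{N\ge1}N\varepsilon_N^2<\infty.
\]
\end{thm}
\begin{proof}
Selection takes at most $2(k+1)s\le4\tau n$ rounds and $k+2$ oracle calls. In (a) we have $\sum_jK_j\le3n$ and $\sum_jK_j^2\le3n^2$. In (b) the solvers take $\tau n$ rounds and $(k+1)n^2$ calls. This proves the counts.

By Proposition \ref{p:cs} and \eqref{tau}, Proposition \ref{p:sel} applies with
\[
e_j=\frac{166G^2}{\lambda_jK_j^2},\qquad M=13\sqrt m\,Gn,\qquad\delta=\sqrt m\;5^{-n/(k+1)}.
\]
Choose $n_0$ so that $65mn^35^{-n/(k+1)}\le1$ for $n\ge n_0$. Then $5G\delta M\le G^2/n^2$. The inequalities \eqref{mainH} and \eqref{mainW} follow from \eqref{grid}, since $8\cdot166+1\le1400$.

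Taking $\lambda=A/n$ shows that the upper limit of $n$ times the infimum in \eqref{mainH} is at most $1400G^2\log^4A/A$ for every $A\ge2$. Hence it is zero.

It remains to prove summability. Put $\kappa=1400G^2/n^2$. By Lemma \ref{l:bias}(ii), $\Phi(\kappa)=o(1/n)$. Values $\lambda<2/n$ have $\kappa/\lambda>700G^2/n$, so for large $n$ they do not affect the infimum defining $\Phi(\kappa)$. Replacing a value $\lambda>1$ by $1$ increases $a(\lambda)+\kappa/\lambda$ by at most $\kappa$. Thus, for large $n$, the right side of \eqref{mainW} is at most $\Phi(\kappa)+\kappa$.

The runs up to $n$ take at most $14\tau n$ rounds in total. For large $N$, the last completed run therefore has $n>N/(28\tau)$, and
\[
\varepsilon_N\le\Phi(c/N^2)+c/N^2,\qquad c=1400(28G\tau)^2.
\]
Finally, $\Phi$ is nondecreasing, and Lemma \ref{l:bias}(ii) gives
\[
\sum_{N\ge2}N\Phi(c/N^2)^2\le2\int_0^\infty t\,\Phi(c/t^2)^2dt=c\int_0^\infty\frac{\Phi(\kappa)^2}{\kappa^2}d\kappa\le8cD.\qedhere
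\]
\end{proof}

With $T=4n^2$, part (a) gives error $o(1/\sqrt T)$ using $\cO(\tau\sqrt T)$ rounds. It also contains the optimal worst-case rate. If $G$ and a bound $R\ge\|f^*\|$ are known, multiply the norm by $\sqrt{G/R}$ and take $\lambda=2/n$ in \eqref{mainH}. The error is then $\cO(GR/n)$. For $n\ge n_0$ this is the guarantee of \cite[Theorem 4]{kbgf}, with $\tau$ in place of their network condition number.

\section{Lower bounds on communication}
Let $\cW=\cH$ be an infinite-dimensional Hilbert space, and fix $m\ge2$, $\tau\ge1$ and $G>0$. Take $P_t=\frac1m\mathbf 1\mathbf 1^\top$ when $\tau$ divides $t$, and $P_t=I$ otherwise. This network satisfies Assumption \ref{a:net} and \eqref{tau}.

We fix an arbitrary deterministic method. In each round, each agent may make any finite number of adaptive oracle calls and send arbitrary messages along the active links. After round $N$, agent $\ell$ outputs a point $f_{\ell,N}$. We use alternating chains in the manner of \cite{as,sbblm}. We spread the right-hand side along each chain to control the bias, and we combine chains of different lengths in one problem.

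\begin{pro}\label{p:hard}
Let $(n_j,\epsilon_j)$ be finitely or countably many pairs, with $n_j\ge2$ even, $\epsilon_j>0$ and $\sum_jn_j^2\epsilon_j^2<\infty$. There is a problem with a minimizer, satisfying Assumption \ref{a:lip}, such that $\F(f_{\ell,N})\ge\epsilon_j/8$ for all $\ell$ whenever $N<\tau n_j$. For a single pair $(n,\epsilon)$, we also have $a(\lambda)\le\epsilon$ for all $\lambda$, and $a(\lambda)=0$ for $\lambda\le G^2/(23n^2\epsilon)$.
\end{pro}
\begin{proof}
Choose mutually orthogonal infinite-dimensional closed subspaces $\cH_j$. Orthonormal vectors $e_{j,1},\dots,e_{j,3n_j}\in\cH_j$ will be specified below. Put $e_{j,0}=0$, $\beta_j=\epsilon_j/(G\sqrt{n_j})$, and
\[
r_{j,k}(f)=\ip f{e_{j,k}-e_{j,k-1}}-\beta_j\mathbf 1\{k\le n_j\},\qquad1\le k\le3n_j,
\]
\[
\J_i(f)=\frac G{\sqrt2}\Big(\sum_j\sum_{k\equiv i\ (\mathrm{mod}\ 2)}r_{j,k}(f)^2\Big)^{1/2}.
\]
All residuals vanish at $f^*=\sum_{j,k}\beta_j\min\{k,n_j\}e_{j,k}$, and $\|f^*\|^2\le3G^{-2}\sum_jn_j^2\epsilon_j^2<\infty$. The vectors $e_{j,k}-e_{j,k-1}$ with $k$ of one parity are orthogonal and have norm at most $\sqrt2$. So $\J_i$ is finite, convex and $G$-Lipschitz. The oracle returns its gradient where $\J_i>0$, and $0$ elsewhere. Each parity is held by at least a third of the agents, so
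\begin{equation}\label{res}
\frac G{3\sqrt2}\|r(f)\|_2\le\F(f)\le\frac G{\sqrt2}\|r(f)\|_2.
\end{equation}

Say that $f$ has level $s\ge0$ if $f\perp e_{j,k}$ for all $j$ and all $k>n_j+s$. Then $r_{j,k}(f)=0$ for $k\ge n_j+s+2$. If $i\equiv s\pmod2$, the residual with $k=n_j+s+1$ does not occur in $\J_i$. In that case the oracle answer of agent $i$ at $f$ depends only on $f$ and the vectors with $k\le n_j+s$.

Treat outputs as queries. Call the period between the $(s-1)$th and the $s$th exchange of messages phase $s$. Fix the vectors with $k\le n_j$ in advance. Within a phase the agents do not interact, so we may simulate phase $s$ in the following order.
\begin{enumerate}
\item Run the agents with $i\equiv s-1$, answering as though their queries had level $s-1$.
\item For each $j$ with $s\le2n_j$, choose a unit vector $e_{j,n_j+s}\in\cH_j$ orthogonal to the earlier vectors and to the finitely many queries made so far.
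\item Run the agents with $i\equiv s$, answering as though their queries had level $s$.
\end{enumerate}
Every later vector is orthogonal to all earlier queries, so all answers are correct for the final problem.

If $N<\tau n_j$, the output $f=f_{\ell,N}$ belongs to a phase $s\le n_j$ and is orthogonal to $e_{j,3n_j}$. Then $\sum_kr_{j,k}(f)=-n_j\beta_j$, so $\|r(f)\|_2\ge\beta_j\sqrt{n_j/3}$. By \eqref{res}, $\F(f)\ge\epsilon_j/(3\sqrt6)\ge\epsilon_j/8$.

For a single pair, $a(\lambda)\le\F(0)\le\epsilon$. Let $h$ be the projection of $f-f^*$ onto the span of the chain. Its coordinates are the partial sums of $r(f)$, so $\|h\|\le3n\|r(f)\|_2$. Therefore
\[
\Psi(f^*)-\Psi(f)\le\|f^*\|\|h\|\le\frac{9\sqrt6\,n^2\epsilon}{G^2}\F(f).
\]
Since $9\sqrt6<23$, the point $f^*$ minimizes $\F_\lambda$ whenever $\lambda\le G^2/(23n^2\epsilon)$.
\end{proof}

\begin{thm}\label{thm:L}
In the setting of this section, the following hold for problems that have a minimizer and satisfy Assumption \ref{a:lip}.

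(a) For every nondecreasing $b:(0,\infty)\to(0,\infty)$ and every even $n\ge2$, there is a problem with $a\le b$ such that, for all $\ell$ and all $N<\tau n$,
\[
\F(f_{\ell,N})\ge\frac1{368}\inf_{\lambda>0}\Big\{b(\lambda)+\frac{G^2}{\lambda n^2}\Big\}.
\]

(b) For every positive nonincreasing sequence $(\rho_N)$ with $\sum_NN\rho_N^2<\infty$, there is a single problem such that $\F(f_{\ell,N})\ge\rho_N$ for all $\ell$ and all $N\ge1$.
\end{thm}
\begin{proof}
(a) Let $E>0$ be the infimum and put $\lambda'=2G^2/(n^2E)$. Then $b(\lambda')\ge E/2$. Apply Proposition \ref{p:hard} to the pair $(n,E/46)$. The bias vanishes for $\lambda\le\lambda'$, and it is at most $E/46\le b(\lambda)$ for $\lambda>\lambda'$. The error is at least $E/368$.

(b) Take $n_j=2^j$ for $j\ge1$, $\epsilon_1=8\rho_1$, and $\epsilon_j=8\rho_{\tau2^{j-1}}$ for $j\ge2$. By monotonicity, $n_j^2\epsilon_j^2$ is at most a constant times the sum of $N\rho_N^2$ over $\tau2^{j-2}<N\le\tau2^{j-1}$ when $j\ge2$. So Proposition \ref{p:hard} applies. For a given $N$, use the least $j$ with $N<\tau2^j$.
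\end{proof}

Suppose that $b(\lambda)=o(\lambda)$ as $\lambda\to0$. For large $n$, the infimum in (a) can then be restricted to $[2/n,1]$. Comparison with \eqref{mainW} shows that, for large $N$, the minimax error on the class $\{a\le b\}$ is $\inf_\lambda\{b(\lambda)+G^2\tau^2/(\lambda N^2)\}$ up to absolute constants. One method attains it for every such $b$.

Theorems \ref{thm:H}(b) and \ref{thm:L}(b) together show that a positive nonincreasing sequence can be forced on every deterministic method if and only if $\sum_NN\rho_N^2<\infty$. For example, for $c\ge0$, the rate $N^{-1}\log^{-c}(N+1)$ can be forced exactly when $c>1/2$.

\section{Typical scenarios}
\subsection{Optimization over measure spaces}
Let $\cW$ be the set of probability measures on a compact metric space, with the total variation norm. Let $\Psi$ be the relative entropy with respect to a reference probability measure, which serves as the origin. Pinsker's inequality gives Assumption \ref{a:psi} with $q=2$, provided that some minimizer has finite relative entropy. Theorem \ref{thm:B} then gives the rate $o(1/\sqrt T)$, although this space is in general not reflexive.

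\subsection{Learning over reproducing kernel Hilbert spaces}
Suppose that a variational source condition (see \cite{flem}) holds in the form
\[
\Psi(f^*)-\Psi(f)\le c\,\F(f)^\alpha,\qquad f\in\cW,
\]
with $c>0$ and $0<\alpha\le1$. Then $a(\lambda)\le\lambda[\Psi(f^*)-\Psi(f_\lambda)]\le c\lambda\,a(\lambda)^\alpha$. For $\alpha<1$ this gives $a(\lambda)\le(c\lambda)^{1/(1-\alpha)}$. For $\alpha=1$ it gives $a(\lambda)=0$ when $\lambda<1/c$. By \eqref{mainW}, the error after $N$ rounds is
\[
\cO\big((\tau/N)^{2/(2-\alpha)}\big),
\]
without knowledge of $c$ or $\alpha$. With one vector per message, the same holds up to logarithmic factors.

For example, let $\cW$ be the reproducing kernel Hilbert space of a Mercer kernel $\mathcal K$ on a compact metric space. Let $\J_i(f)=\int|f-f^*|\,d\pi_i$ be the absolute-loss risk of agent $i$ with noiseless labels and input distribution $\pi_i$. Suppose that $f^*=\int g(x)\mathcal K(x,\cdot)\,d\bar\pi(x)$ with $|g|\le c$. The reproducing property gives
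\[
\Psi(f^*)-\Psi(f)\le\ip{f^*-f}{f^*}=\int g\,(f^*-f)\,d\bar\pi\le c\,\F(f).
\]
Hence $\alpha=1$, and accuracy $\varepsilon$ takes $\cO(\tau\varepsilon^{-1/2})$ rounds.

\section{Conclusion}
Under the hypotheses of \cite[Theorem 1]{ysyh}, every fixed convex DFO problem can be solved to accuracy $\varepsilon$ with $o(\varepsilon^{-1})$ communication rounds and $o(\varepsilon^{-2})$ subgradients per agent. The regularization bias determines the optimal number of rounds, and the condition $\sum_NN\rho_N^2<\infty$ describes exactly which monotone error sequences a single problem can force. A little-$o$ rate also holds for uniformly convex mirror maps without separate convexity. Our sharp communication bounds use messages of logarithmically many vectors, and we do not know whether the logarithm in \eqref{mainH} can be removed with one vector per message. We have proved the lower bounds only for deterministic methods.

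\end{document}
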